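# Exact Thresholds for Approximate Recovery in the Pooled Data Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of non-adaptive tests needed in the noiseless pooled data problem when a fraction $\alpha$ of the $p$ labels may be wrong. The lower bound of Scarlett and Cevher leaves room for a relative saving of order $\alpha\log(1/\alpha)$ over exact recovery. We show that the saving is only of order $\alpha$, for any number of labels and any proportions. For two labels with minority fraction $\theta\le0.15$, we prove a phase transition at exactly $(1-\alpha/\theta)\,2h(\theta)p/\log p$ tests, for every $\alpha<\theta$. We also find exact thresholds for families with any number of labels, and for every $\theta\le1/2$ under one-sided or quadratic error. Two rounds of testing strictly beat the Hamming and one-sided thresholds for two labels. The main tool is a version of Fano's inequality for sums of independent variables that is linear in the error rate.

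## 1 Introduction

Suppose that each item in a large population has an unknown label, and that a test on a pool of items returns the number of times each label occurs in the pool. For recovering every label, the upper bound of El Alaoui et al. [2] and the lower bound of Scarlett and Cevher [1] determine the number of tests to first order.

Scarlett and Cevher also gave a lower bound for approximate recovery. It shows that allowing $o(p)$ errors saves nothing. For a constant fraction of errors, they observed that a better constant might be possible, but no matching design was given. In this paper we improve their bound, and in several settings we raise it to the exact threshold.

### 1.1 Problem setup

There are $p$ items with labels in $[d]$. The proportions $\pi_1\ge\dots\ge\pi_d>0$ are fixed. As in [1], the label vector $\beta$ is uniform on the set $\mathcal B(\pi)$ of sequences with these proportions, up to rounding. A matrix $\mathbf X\in\{0,1\}^{n\times p}$, possibly random, specifies $n$ pools in advance. Entry $(k,s)$ of the outcome matrix $Y$ counts the items of label $s$ in pool $k$. We write

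$$\theta=1-\pi_1,\qquad \sigma=\tfrac12\big(1-\|\pi\|_2^2\big).$$

The error probability $P_{\rm e}$ refers to one of three criteria.

- **Hamming.** The decoder fails if more than $\alpha p$ labels are wrong. This is the criterion of [1].
- **One-sided** ($d=2$). The decoder also fails if it assigns label 2 to any item of label 1. See [3] for such criteria in group testing.
- **Quadratic.** The decoder outputs probability vectors $u_1,\dots,u_p$, and fails if $\sum_j\frac12\|e_{\beta_j}-u_j\|_2^2>\alpha p$.

With no tests, the loss per item is $\theta$ under the first two criteria and $\sigma$ under the third.

We call $n_0$ the *threshold* if, for every $\eta>0$, some design and decoder achieve $P_{\rm e}\to0$ with $n\le(1+\eta)n_0$, while all have $P_{\rm e}\to1$ when $n\le(1-\eta)n_0$.

### 1.2 Contributions and comparisons to existing bounds

Let $\pi^{(r)}$ be obtained by merging the $d-r+1$ largest entries of $\pi$. The threshold for exact recovery is [1, 2]

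$$n^*=\frac{2p}{\log p}\max_{1\le r<d}\frac{H(\pi)-H(\pi^{(r)})}{d-r}.$$

In particular, with $(1+\eta)n^*$ i.i.d. Bernoulli$(1/2)$ tests, $\beta$ is the only labeling consistent with $Y$ with probability tending to one [2]. For the Hamming criterion, the available bounds are as follows.

- (Achievability) One can recover a fraction $1-\alpha/\theta$ of the items exactly and assign label 1 to the rest. This *time sharing* scheme uses about $(1-\alpha/\theta)n^*$ tests; compare the rate-sharing matrices of [4].
- (Converse) By [1, Thm. 3], $P_{\rm e}\not\to1$ requires
$$n\ge(1-\eta)\frac{2p}{\log p}\max_{1\le r<d}\frac{H(\pi)-H(\pi^{(r)})-h(\alpha)-\alpha\log(d-1)}{d-r}.\tag{1}$$

Later work has treated efficient almost-exact recovery [5] and noise [6]. We know of no published improvement of (1).

| Setting | Necessary [1] | Necessary (this paper) | Sufficient |
|---|---|---|---|
| Hamming, $\theta\le0.15$ | $h(\theta)-h(\alpha)$ | $h(\theta)(1-\frac\alpha\theta)$ | $h(\theta)(1-\frac\alpha\theta)$ |
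| One-sided, $\theta\le\frac12$ | $h(\theta)-h(\alpha)$ | $h(\theta)(1-\frac\alpha\theta)$ | $h(\theta)(1-\frac\alpha\theta)$ |
| Hamming, $\theta\le\frac12$ | $h(\theta)-h(\alpha)$ | $h(\theta)\big(1-\frac{\alpha(1-\alpha)}{\theta(1-\theta)}\big)$ | $h(\theta)(1-\frac\alpha\theta)$ |

*Table 1: Numbers of tests for $d=2$, in units of $2p/\log p$.*

Our contributions are as follows.

1. We prove lower bounds matching time sharing, and so obtain thresholds in closed form for the whole range of $\alpha$.
2. For every $\pi$, we replace the term $h(\alpha)+\alpha\log(d-1)$ in (1) by $O(\alpha)$, which is the optimal order.
3. We show that two rounds of testing give a first-order gain over every non-adaptive design.

The closest earlier result concerns compression over $\mathbb F_2$. Massey asked whether time sharing is optimal among linear encoders of a Bernoulli$(\theta)$ source. Ancheta proved this for $\theta=1/2$ [7], and Wu recently proved it for all $\theta$ [8].

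Wu shows that on each coset, the posterior entropy is at most $h(\theta)/\theta$ times the expected number of errors. This is false for integer counts: a pool of $k$ items containing one minority item has entropy $\log k$ but can be decoded with one error. Our inequalities hold on average over the outcome, and their proof is different.

**Notation.** Logarithms are natural, $h$ is the binary entropy function, and $K(x)=h(x)/x$. The vectors $e_s$ are the standard basis. For $F\ge0$, we write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. The operators $\mathbb E_j,\operatorname{Var}_j,\operatorname{Ent}_j$ act on the $j$-th variable alone.

## 2 Main results

### 2.1 Phase transitions

**Theorem 1** *(Hamming criterion).* For each $d\ge2$ there is $\theta_d>0$, with $\theta_2=0.15$, such that the following holds. If $\pi=(1-\theta,\frac\theta{d-1},\dots,\frac\theta{d-1})$ with $\theta\le\theta_d$, then for every $\alpha\in(0,\theta)$ the threshold is

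$$\Big(1-\frac\alpha\theta\Big)n^*=\Big(1-\frac\alpha\theta\Big)\frac{2H(\pi)}{d-1}\cdot\frac p{\log p}.$$

For example, with $d=2$ and $\theta=0.15$, the ratio of this threshold to (1) tends to about $1.62$ as $\alpha\to\theta$.

**Remark 1.** Some restriction on $\theta$ is needed. For $d=2$ and $\theta$ near $1/2$, taking majorities within blocks can beat time sharing (Appendix E).

Under the other two criteria, the restriction disappears for two labels.

**Theorem 2** *(One-sided and quadratic criteria).*

(a) For $d=2$, any $\theta\le1/2$ and $\alpha\in(0,\theta)$, the one-sided threshold is $(1-\alpha/\theta)n^*$.

(b) If $d=2$, or if $d$ is arbitrary and $\pi$ is uniform, then for $\alpha\in(0,\sigma)$ the quadratic threshold is $(1-\alpha/\sigma)n^*$.

**Theorem 3** *(Arbitrary proportions).* Let $C_\pi=2\log(8/\pi_d)$ and $\alpha\in(0,\theta)$. Under the Hamming criterion, $P_{\rm e}\to1$ whenever, for some $\eta>0$,

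$$n\le(1-\eta)\frac{2p}{\log p}\max_{1\le r<d}\frac{H(\pi)-H(\pi^{(r)})-C_\pi\alpha}{d-r}.$$

For $d=2$, the same holds whenever $n\le(1-\eta)\big(1-\frac{\alpha(1-\alpha)}{\theta(1-\theta)}\big)n^*$.

Together with time sharing, the first bound shows that the relative saving is $\Theta(\alpha)$. The second is strictly larger than (1) for all $0<\alpha<\theta\le1/2$, by the strict concavity in Lemma 3 below.

### 2.2 Linear Fano inequalities

For a loss $\ell$, define the total Bayes risk

$$\operatorname{risk}_\ell=\sum_j\inf_\phi\mathbb E\,\ell(\beta_j,\phi(Y)).$$

We write $\operatorname{err}$ for the Hamming risk and $\operatorname{mmse}$ for the quadratic risk. The two losses agree on hard decisions, so $\operatorname{mmse}\le\operatorname{err}$.

**Theorem 4** *(Entropy inequalities).* Let $\beta_1,\dots,\beta_p$ be i.i.d. on $\pi$, and let $Y$ be the outcome of any deterministic test matrix.

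(a) For every $\pi$, we have $H(\beta|Y)\le C_\pi\operatorname{mmse}$.

(b) If $d=2$ or $\pi$ is uniform, then $H(\beta|Y)\le\frac{H(\pi)}\sigma\operatorname{mmse}$.

(c) For $\pi$ as in Theorem 1, we have $H(\beta|Y)\le\frac{H(\pi)}\theta\operatorname{err}$.

(d) Let $d=2$ and $w\ge1$. For $y\in[0,\infty]$, set $\ell_w(1,y)=wy$ and $\ell_w(2,y)=e^{-y}$. Then
$$H(\beta|Y)\le K(\theta)\operatorname{risk}_{\ell_w}+\,p\,h\big(\tfrac1{1+w}\big).$$

Parts (b) and (c) are equalities when some items are tested individually and the rest are untested.

**Remark 2.** Part (a), and all parts for $d=2$, use only that $Y=\sum_ja_j(\beta_j)$ for maps $a_j$ into an abelian group. They therefore hold for all real or modular linear measurements. In particular, for $\theta\le0.15$, part (c) extends the theorem of [8] from $\mathbb F_2^n$ to every abelian group.

### 2.3 The gain from a second round

**Theorem 5** *(Two rounds).* Let $d=2$ and $0<\alpha<\theta\le1/2$. There is $R(\alpha)<h(\theta)(1-\alpha/\theta)$ such that two adaptive rounds, with at most $2R(\alpha)p/\log p$ tests in total, achieve $P_{\rm e}\to0$ under the one-sided criterion. As $\alpha\to0$, one can take

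$$R(\alpha)\le h(\theta)-\alpha\log\log(1/\alpha)+O(\alpha).$$

One-sided success implies Hamming success. Hence non-adaptivity is essential in Theorems 1, 2(a) and 3.

## 3 Proofs

We first prove Theorem 4(a), and Theorem 4(b),(c) for $d=2$. We then deduce Theorems 1–3 from Theorem 4. The remaining proofs are in the supplementary material.

The idea is to reveal the labels in random order. The contribution of a revealed item can be subtracted from $Y$, and a log-Sobolev inequality shows that this shrinks a small error $M$ at relative rate $\Omega(\log(1/M))$. That rate cancels the logarithm in Fano's inequality.

Lemma 1 is the area theorem of coding theory [9]. It was combined with isoperimetry in [10], and with variance inequalities in [11], to analyze Reed–Muller codes.

### 3.1 Auxiliary results

For functions $f$ and $F\ge0$ of independent variables, the Efron–Stein inequality and the sub-additivity of entropy [12] state that

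$$\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}_jf,\qquad\operatorname{Ent}F\le\sum_j\mathbb E\operatorname{Ent}_jF.\tag{2}$$

If the $j$-th variable has law $\pi$, the log-Sobolev inequality of Diaconis and Saloff-Coste [13, Appendix] states that

$$\operatorname{Ent}_j(f^2)\le\Lambda\operatorname{Var}_jf,\qquad\Lambda=\frac{\log((1-\pi_d)/\pi_d)}{1-2\pi_d},\tag{3}$$

with $\Lambda=2$ when $\pi_d=1/2$.

Until Section 3.3, the labels are i.i.d. Write $Y=\sum_ja_j(\beta_j)$, where $a_j(\beta_j)$ is the contribution of item $j$. Fix an item $i$. For $S\subseteq[p]\setminus\{i\}$, define

$$Y_S=\sum_{j\in S\cup\{i\}}a_j(\beta_j),\qquad H_S=H(\beta_i|Y_S).$$

Let $\mathbf E_t$ and $\mathbf{Var}_t$ refer to a random $S$ containing each $j\ne i$ independently with probability $t$. For a set function $\Phi$, write $\Phi(t)=\mathbf E_t\Phi_S$ and $\Delta_j\Phi_S=\Phi_S-\Phi_{S\setminus j}$.

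**Lemma 1.** We have $H(\beta|Y)=\sum_i\int_0^1\mathbf E_tH_S\,dt$. Moreover, $t\Phi'(t)=\mathbf E_t\sum_{j\in S}\Delta_j\Phi_S$. Consequently, if

$$H_S\le\kappa\Big(\Phi_S+\sum_{j\in S}\Delta_j\Phi_S\Big)+\xi\quad\text{for all }S,\tag{4}$$

then $\int_0^1\mathbf E_tH_S\,dt\le\kappa\Phi(1)+\xi$.

*Proof.* Give the items independent uniform marks in $[0,1]$, and apply the chain rule in decreasing order of the marks. If $i$ has mark $t$, then the set $S$ of later items has the law above. Subtracting the contributions of the earlier items turns $Y$ into $Y_S$, and the earlier labels are independent of $(\beta_i,Y_S)$. This proves the first identity.

The second follows by differentiating the product measure. Finally, the right side of (4) averages to $\kappa(t\Phi(t))'+\xi$. ∎

Now also fix a label $s$, and set $B=\mathbb 1\{\beta_i=s\}$, $q_S=\mathbb E[B|Y_S]$ and $f_S=|B-q_S|$. Define

$$M_S=\mathbb Ef_S^2,\qquad W_S=\mathbb E\big(\mathbb E[f_S|\beta_i]\big)^2,\qquad\mathcal E_S=\sum_{j\in S}\mathbb E\operatorname{Var}_jf_S.$$

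We add a superscript $s$ when needed. Conditioning on $Y_S$ gives

$$M_S=\mathbb E[q_S(1-q_S)]=\mathbb E[f_SB]=\mathbb E[f_S(1-B)].\tag{5}$$

**Lemma 2.** Let $v_s=\pi_s(1-\pi_s)$. Then

$$\sum_{j\in S}\Delta_jM_S\ge\mathcal E_S+\frac1{v_s}\sum_{j\in S}(\Delta_jM_S)^2,\tag{6}$$

$$\mathcal E_S\ge M_S-W_S,\qquad\Lambda\mathcal E_S\ge M_S\log\frac{M_S}{W_S}.\tag{7}$$

Moreover, $W_S\le2M_S^2/\pi_d$. If $d=2$ or $\pi$ is uniform, then $W_S=M_S^2/v_s$.

*Proof.* By independence, $q_{S\setminus j}=\mathbb E[B|Y_{S\setminus j},\beta_j]$. Since $q_S$ is a function of $(Y_{S\setminus j},\beta_j)$, orthogonality gives

$$\Delta_jM_S=\mathbb E(q_S-q_{S\setminus j})^2=\mathbb E(f_S-f_{S\setminus j})^2=\mathbb E\operatorname{Var}_jf_S+\mathbb E(\mathbb E_jf_S-f_{S\setminus j})^2.$$

Apply Jensen's inequality to the last term, conditionally on $B$. By (5), that term is at least $(\Delta_jM_S)^2(\frac1{\pi_s}+\frac1{1-\pi_s})$. This proves (6).

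The first part of (7) is (2) applied conditionally on $\beta_i$. For the second, take $f\ge0$ and apply Jensen's inequality to $\log(1/f)$ under the measure with density $f^2/\mathbb Ef^2$. This gives

$$\operatorname{Ent}(f^2)\ge\mathbb Ef^2\,\log\frac{\mathbb Ef^2}{(\mathbb Ef)^2}.$$

Combine this with (2) and (3) conditionally on $\beta_i$, and then average over $\beta_i$ using the log-sum inequality.

Finally, $W_S=\sum_xm_x^2/\pi_x$ with $m_x=\mathbb E[f_S\mathbb 1\{\beta_i=x\}]$. By (5), $m_s=\sum_{x\ne s}m_x=M_S$. This gives the general bound and the case $d=2$. For uniform $\pi$, permuting the labels only permutes the columns of $Y_S$, so the $m_x$ with $x\ne s$ are equal. ∎

The next lemma is proved in Appendix A.

**Lemma 3.** Define $g$ on $[0,\frac14]$ by $g(x(1-x))=h(x)$, and let $\psi(v)=g(v)/v+\log v$. Then $g$ is strictly concave, and $\psi$ is concave and increases from $\psi(0+)=1$ to $\psi(\frac14)=\log4$. Moreover,

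$$2\le\Lambda=g'(v_d)\le g(v_d)/v_d\le\log(8/\pi_d).$$

### 3.2 Proof of Theorem 4(a), and of (b) and (c) for two labels

**Step 1: Arbitrary proportions.** By Jensen's inequality and Lemma 3,

$$H_S\le\sum_s\mathbb Eh(q_S^s)\le\sum_sg(M_S^s)\le\sum_sM_S^s\log\frac4{M_S^s}.$$

Lemma 2 gives $M_S^s\log\frac{\pi_d}{2M_S^s}\le\Lambda\mathcal E_S^s$. Hence

$$H_S\le\log(8/\pi_d)\sum_s(M_S^s+\mathcal E_S^s).$$

By (6), this implies (4) with $\Phi_S=\frac12\sum_sM_S^s$, $\kappa=C_\pi$ and $\xi=0$. Since $\Phi(1)$ is the quadratic risk of item $i$, part (a) follows.

**Step 2: Quadratic loss.** From now on take $d=s=2$, so that $v_s=\sigma=\theta(1-\theta)$ and $M_S\le\sigma$. Define

$$K=K(\theta),\qquad\gamma=1-\frac{h(\theta)}{1-\theta},\qquad c=\sigma\psi'(\sigma)=\Lambda+1-\frac K{1-\theta}.$$

Concavity gives $c\le\psi(\sigma)-\psi(0+)$. Thus

$$0\le c\le\log4-1<0.39,\qquad K-\Lambda=\gamma-c.\tag{8}$$

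Bounding $\psi$ by its tangent at $\sigma$ and then using (7), we obtain

$$\begin{aligned}H_S\le g(M_S)&\le\frac{h(\theta)}\sigma M_S+M_S\log\frac\sigma{M_S}-cM_S\Big(1-\frac{M_S}\sigma\Big)\\&\le\frac{h(\theta)}\sigma M_S+\Lambda\mathcal E_S-cM_S\Big(1-\frac{M_S}\sigma\Big).\end{aligned}\tag{9}$$

Drop the last term, and use $\Lambda\le h(\theta)/\sigma$ and (6). This gives (4) with $\Phi=M$ and $\kappa=h(\theta)/\sigma$, which proves part (b) for $d=2$.

**Step 3: Two differential inequalities.** Write $M=M(t)$ and $Q=M(1-M/\sigma)$, so that

$$\mathbf E_t\big[M_S(1-M_S/\sigma)\big]=Q-\mathbf{Var}_t(M_S)/\sigma.$$

The Efron–Stein inequality for the random set $S$ gives $\mathbf{Var}_t(M_S)\le\mathbf E_t\sum_{j\in S}(\Delta_jM_S)^2$. Averaging (6) therefore yields

$$tM'\ge\mathbf E_t\mathcal E_S+\mathbf{Var}_t(M_S)/\sigma.$$

We combine this first with the left inequality of (7), and then with (9) and $c\le\Lambda$. The results are

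$$tM'\ge Q,\qquad\mathbf E_tH_S\le\frac{KM}{1-\theta}+\Lambda tM'-cQ.\tag{10}$$

**Step 4: Hamming loss.** Let $\theta\le0.15$. Since $h(0.15)<0.423$, we have $\gamma\ge1/2$. By (8), $K\ge\Lambda\ge2$.

Define $D=D(t)\in[0,\theta]$ by $D(1-D)=M$, so that $D'=M'/(1-2D)$. Then (10) gives

$$\begin{aligned}K(tD)'-\mathbf E_tH_S&\ge\Big(\frac K{1-2D}-\Lambda+c\Big)Q+KD-\frac{KM}{1-\theta}\\&=\Big(\gamma+\frac{2KD}{1-2D}\Big)Q-(1-\gamma)\frac{D(\theta-D)}\theta.\end{aligned}\tag{11}$$

We bound the first term using three facts:

- $\gamma+\frac{2KD}{1-2D}\ge\gamma\frac{1+2D}{1-2D}$, because $K\ge2\ge2\gamma$;
- $Q=D(1-D)(\theta-D)(1-\theta-D)/\sigma$, where $1-\theta-D\ge(1-\theta)(1-2D)$;
- $(1-D)(1+2D)\ge1$.

It follows that (11) is at least $(2\gamma-1)D(\theta-D)/\theta\ge0$. Integrating gives $\int_0^1\mathbf E_tH_S\,dt\le KD(1)$.

Let $q=\mathbb E[B|Y]$, and let $\varepsilon_i=\mathbb E\min(q,1-q)$ be the Bayes error of item $i$. Jensen's inequality gives

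$$M(1)\le\varepsilon_i(1-\varepsilon_i).\tag{12}$$

Hence $D(1)\le\varepsilon_i$. Summing over $i$ proves part (c) for $d=2$. ∎

### 3.3 Proofs of Theorems 1–3

Theorem 4 concerns expected loss under an i.i.d. prior. We pass to a strong converse by a blowing-up argument [14], followed by revealing a few random labels as in [15].

**Step 1: From success probability to expected loss.** Let $\ell$ be a bounded nonnegative loss. Suppose that along some sequence of values of $p$, the total loss is at most $\alpha p$ with probability bounded away from zero. We may fix the randomness of the design and decoder so that this remains true. Let $\mathcal G\subseteq\mathcal B(\pi)$ be the set of labelings on which it happens.

Now draw $\beta$ i.i.d. on $\pi$. Then $\mathbb P[\mathcal G]\ge p^{-O(1)}$. Let $\beta'$ be a nearest point of $\mathcal G$, at Hamming distance $\rho$ from $\beta$. The bounded differences inequality [12] gives

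$$\mathbb P[\rho=0]\le\exp\big(-2(\mathbb E\rho)^2/p\big),$$

so $\mathbb E\rho=o(p)$.

Let $Z$ list the triples $(j,\beta_j,\beta_j')$ with $\beta_j\ne\beta'_j$. Then $H(Z)\le ph(\mathbb E\rho/p)+2\mathbb E\rho\log d=o(p)$. From $(Y,Z)$ we can compute the outcome of $\beta'$ and apply the decoder to it. The resulting estimate of $\beta$ has expected loss at most $\alpha p+o(p)$.

**Step 2: Replacing $Z$ by individual tests.** Let $J=(J_1,\dots,J_m)$ consist of independent uniform indices, where $m=\lceil\sqrt{p(H(Z)+1)}\rceil=o(p)$. The chain rule gives

$$\sum_{k=1}^mI(Z;\beta_{J_k}\mid Y,J,\beta_{J_1},\dots,\beta_{J_{k-1}})\le H(Z).$$

Hence there is a deterministic set $T$ with $|T|<m$ and

$$\frac1p\sum_jI(Z;\beta_j\mid Y,\beta_T)\le\frac{H(Z)}m=o(1).$$

The Bayes risk of a bounded loss is Lipschitz in the posterior with respect to total variation. By Pinsker's and Jensen's inequalities, discarding $Z$ from $(Y,\beta_T,Z)$ increases the total risk by $o(p)$. Therefore $Y^+=(Y,\beta_T)$ has

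$$\operatorname{risk}_\ell\le\alpha p+o(p).\tag{13}$$

Since $Y^+$ is the outcome of a test matrix, Theorem 4 applies to it.

**Step 3: Genie argument.** Following [1], let $\Gamma$ reveal which items have each of the labels $d-r+2,\dots,d$. Given $\Gamma$, each row of $Y$ is determined by its first $d-r$ entries. Each entry is binomial with at most $p$ trials, so its entropy is at most $\frac12\log p+O(1)$. Thus

$$(d-r)\,n\big(\tfrac12\log p+O(1)\big)+o(p)\ge H(Y^+|\Gamma)\ge p\big(H(\pi)-H(\pi^{(r)})\big)-H(\beta|Y^+).\tag{14}$$

In Theorems 1 and 2, the maximum defining $n^*$ is attained at $r=1$. For uniform $\pi$, this holds because $k\log k/(k-1)$ increases with $k$. For the family in Theorem 1, put $\mu=\theta/(d-1)$. Then

$$H(\pi)-H(\pi^{(r)})=\mu\sum_{s=2}^{d-r+1}K\Big(\frac\mu{\pi_1+\dots+\pi_s}\Big),$$

and the summands increase with $s$, so their average is largest at $r=1$.

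The converses now follow from (13) and (14).

- Theorem 4(c) gives that of Theorem 1, and Theorem 4(b) gives that of Theorem 2(b).
- Theorem 4(a) gives the first part of Theorem 3.
- By (12) and concavity, $\operatorname{mmse}\le\alpha(1-\alpha)p+o(p)$ when $d=2$. Theorem 4(b) then gives the second part of Theorem 3.
- For Theorem 2(a), output $y=w$ for items declared to have label 2, and $y=0$ otherwise. The loss $\ell_w$ is bounded on these two actions, and one-sided success implies total loss at most $(\alpha+e^{-w})p$. Apply Theorem 4(d), let $p\to\infty$, and then let $w\to\infty$.

**Step 4: Achievability.** Fix $x\in(0,1)$, and test only the first $m=\lceil xp\rceil$ items. One test gives their label counts, which are within $p^{2/3}$ of $m\pi$ with high probability.

Draw a Bernoulli$(1/2)$ design for these items together with $\lceil p^{3/4}\rceil$ virtual items. The decoder chooses the virtual labels so that the overall proportions are $\pi$, and adds their contributions to the outcomes. The columns are exchangeable, so the probability of unique recovery is the same for all labelings with these proportions. By [2], it tends to one with $(1+\eta)xn^*$ tests.

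For the other items, output label 1, or output $\pi$ under the quadratic criterion. With high probability the loss is $(1-x)\theta p+o(p)$ or $(1-x)\sigma p+o(p)$, respectively, and no item is wrongly given label 2. Taking $x$ slightly above $1-\alpha/\theta$ or $1-\alpha/\sigma$ completes the proofs. ∎

## 4 Conclusion

For non-adaptive pooled tests, the remaining uncertainty is at most a constant times the expected number of errors. We found the best constant in several settings, and each gives an exact phase transition at the time sharing bound.

We have not determined the Hamming threshold for two labels with $0.15<\theta\le1/2$, where our bounds differ by the factor $(1-\theta)/(1-\theta-\alpha)$. For $d\ge3$, our constant $\theta_d$ is not explicit, and the threshold for general proportions remains open. So does the optimal number of adaptive tests.

# Supplementary Material

## A Proof of Lemma 3

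With $y=1-4v$, the Taylor series of $h$ at $1/2$ gives

$$g(v)=\sum_{k\ge1}\frac{1-y^k}{2k(2k-1)}.$$

Hence $g$ is strictly concave and $g'\ge2$. Dividing by $v=(1-y)/4$ and adding $\log v$, we obtain

$$\psi(v)=\log4-\sum_{m\ge1}\Big(\frac1m-\sum_{k>m}\frac1{k(k-1/2)}\Big)y^m.$$

The bracketed coefficients are nonnegative, since $\sum_{k>m}\frac1{k(k-1)}=\frac1m$. Thus $\psi$ is increasing and concave. Also

$$\psi(x(1-x))=\frac x{1-x}\log\frac1x+\frac{1-x}x\log\frac1{1-x}\to1\quad\text{as }x\to0.$$

Finally, $g'(x(1-x))=h'(x)/(1-2x)$ gives $g'(v_d)=\Lambda$. By concavity, $g'(v_d)\le g(v_d)/v_d\le\log(4/v_d)\le\log(8/\pi_d)$. ∎

## B Proof of Theorem 4(c) for $d\ge3$

Here $d$ is fixed, and asymptotic notation refers to $\theta\to0$. Set

$$L=\log\tfrac1\theta,\quad\epsilon=\sqrt\theta,\quad\tau=L^{-2},\quad C_0=\tfrac1\theta\log\tfrac1{1-\theta},\quad C=\tfrac{C_0}{1-\tau}.$$

Let $\kappa=H(\pi)/\theta=K(\theta)+\log(d-1)$. We have $\Lambda=L+\log(d-1)+o(1)$, $\kappa=\Lambda+1+o(1)$ and $C=1+O(L^{-2})$. For small $\theta$, therefore,

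$$C\Lambda/(1-\epsilon)\le\kappa.\tag{15}$$

**Step 1: A smoothed Hamming loss.** For a probability vector $u$, let

$$F(x,u)=\tfrac12\|e_x-u\|^2,\qquad\ell(x,u)=\epsilon(1-u_x)+(1-\epsilon)F(x,u).$$

Then $F\le(1-u_x)^2$, so $F\le\ell$. When $u$ is a vertex, $\ell$ is the Hamming loss.

For a posterior $q$, let $\delta=1-\max_xq_x$. The Bayes action $u(q)$ is the unique minimizer of $\frac{1-\epsilon}2\|u\|^2-\langle q,u\rangle$ on the simplex. By the first-order conditions, it is the vertex of the most likely label whenever $\delta\le\epsilon/2$.

Let $\Phi(q)$ be the Bayes risk, and let $\nu(q)=\mathbb E_{x\sim q}F(x,u(q))$. Then

$$\max\{\tfrac\delta2,\,\delta(1-\delta)\}\le\tfrac12(1-\|q\|^2)=\nu-\tfrac12\|u(q)-q\|^2,\qquad\nu\le\Phi\le\delta.\tag{16}$$

**Step 2: A pointwise bound.** Put $\omega(q)=1-\tau+\tau(1-q_1)/\theta$. We claim that for small $\theta$ and all $q$,

$$H(q)-\kappa\Phi(q)\le C\Big(\nu\log\frac{\theta\omega}\nu+\mathbb E_{x\sim q}[F\log F]\Big).\tag{17}$$

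Both cases below use $1-q_1\ge\delta$.

*Case $\delta\le\epsilon/2$.* Here $F\in\{0,1\}$ and $\nu=\Phi=\delta$. Since $xK'(x)=\log(1-x)/x$ is decreasing, $K$ is concave in $\log x$, with slope $-C_0$ at $\theta$. Fano's inequality then gives

$$H(q)-\kappa\delta\le\delta\big(K(\delta)-K(\theta)\big)\le C_0\delta\log(\theta/\delta).$$

Also $\log(\theta\omega/\delta)\ge\log\big((1-\tau)\theta/\delta+\tau\big)\ge(1-\tau)\log(\theta/\delta)$. This proves (17).

*Case $\delta>\epsilon/2$.* By (16), $\frac12\|u(q)-q\|^2\le\delta^2$. The triangle inequality then gives $\sqrt F\le2\delta$ at the most likely label, and so

$$\mathbb E_{x\sim q}[F\log(1/F)]\le\mathbb E_{x\sim q}\sqrt F\le3\delta.$$

Since $\theta\omega/\nu\ge\tau$, the right side of (17) is at least $-C\delta(2\log L+3)$.

On the left side, $H(q)\le\delta(\log(1/\delta)+O(1))$. If $\delta\le1/4$, then $\log(1/\delta)\le L/2+\log2$ and $\Phi\ge3\delta/4$. If $\delta>1/4$, then $\log(1/\delta)=O(1)$ and $\Phi\ge\delta/2$. As $\kappa\ge L$, the left side is at most $-\delta(L/4-O(1))$ in both cases. This proves (17) for small $\theta$, uniformly in $q$.

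**Step 3: Averaging.** Let $q$ be the posterior of $\beta_i$ given $Y_S$. Write $u=u(q)$, $F=F(\beta_i,u)$, $N=\mathbb EF$ and $\Phi_S=\mathbb E\Phi(q)$. Since $\mathbb E\omega=1$, the log-sum inequality and (17) give

$$H_S-\kappa\Phi_S\le C\big(N\log(\theta/N)+\mathbb E[F\log F]\big).$$

We have $\mathbb E[F|\beta_i=x]\le N/\theta$ for every $x$. For $x=1$ this holds because $\pi_1\ge\theta$, and for $x\ge2$ it follows from the symmetry among labels $2,\dots,d$. Hence, by (2) and (3),

$$H_S-\kappa\Phi_S\le C\,\mathbb E\operatorname{Ent}(F|\beta_i)\le C\Lambda\sum_{j\in S}\mathbb E\operatorname{Var}_j\sqrt F.$$

The action $\mathbb E_ju$ is a function of $Y_{S\setminus j}$. Using it as an estimator shows that

$$\Delta_j\Phi_S\ge\tfrac{1-\epsilon}2\,\mathbb E\|u-\mathbb E_ju\|^2\ge(1-\epsilon)\,\mathbb E\operatorname{Var}_j\sqrt F.$$

With (15), this gives (4) with $\xi=0$. At $t=1$, the potential is at most the Bayes error of item $i$, by (16). Lemma 1 completes the proof. ∎

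## C Proof of Theorem 4(b) for uniform $\pi$

Let $d\ge3$ and $a=1-1/d=2\sigma$. For a probability vector $q$, put $\lambda=(1-\|q\|^2)/a\in[0,1]$. We first show that

$$H(q)\le\lambda\log d+\tfrac a2\lambda\log\tfrac1\lambda.\tag{18}$$

The endpoints are immediate, so write $\lambda=x(2-x)$ with $0<x<1$. The vector $q^*=(1-ax,\frac xd,\dots,\frac xd)$ has the same norm as $q$, and $H(q)\le H(q^*)$ [16].

To see the latter, note that Cauchy–Schwarz gives $q_s\le1-ax$ for all $s$. Let $P$ be the quadratic that is tangent to $-z\log z$ at $x/d$ and agrees with it at $1-ax$. The third derivative of $-z\log z$ is positive, so $P$ dominates it on $[0,1-ax]$. Hence $H(q)\le\sum_sP(q_s)=\sum_sP(q_s^*)=H(q^*)$.

Next, $H(q^*)=ax\log(d/x)+x\varphi(x)$, where

$$\varphi(x)=a-\sum_{k\ge2}\frac{a^kx^{k-1}}{k(k-1)}\le\frac{\log d}d+(1-x)(\log d-a).$$

The inequality is the tangent bound for the concave function $\varphi$ at $x=1$. With $z=1-x$, it gives

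$$H(q^*)-\lambda\log d\le ax\sum_{k\ge2}\frac{z^k}k\le ax\sum_{k\ge1}\frac{z^{2k}+z^{2k+1}}{2k}=\frac a2\lambda\log\frac1\lambda.$$

This proves (18).

The right side of (18) is concave in $\lambda$. So (18) also bounds $H_S$, with $\lambda=\sum_sM_S^s/a$. By symmetry $M_S^s=\lambda v_s$, and Lemma 2 gives $a\lambda\log(1/\lambda)\le\Lambda\sum_s\mathcal E_S^s$. Finally,

$$\frac\Lambda2=\frac{d\log(d-1)}{2(d-2)}\le\frac{\log d}a.$$

Thus $H_S\le\frac{\log d}a\sum_s(M_S^s+\mathcal E_S^s)$, and (6) and Lemma 1 complete the proof. ∎

## D Proof of Theorem 4(d)

Write $K=K(\theta)$, and note that $K\ge K(1/2)>1$.

**Step 1: A two-point inequality.** For every function $F\ge0$ of a single label,

$$\operatorname{Ent}F\le K\big(\mathbb EF-e^{\mathbb E\log F}\big).\tag{19}$$

If $\theta\le0.19$, then $\gamma>0.39$, so (8) gives $K\ge\Lambda$. Since $\mathbb EF-e^{\mathbb E\log F}\ge\operatorname{Var}\sqrt F$, the claim follows from (3).

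For $\theta\in[0.19,0.5]$, normalize so that $F(2)=x/\theta$ and $F(1)=(1-x)/(1-\theta)$. Then

$$G(x):=e^{\mathbb E\log F}=e^{h(\theta)}x^\theta(1-x)^{1-\theta}.$$

Both sides of (19) vanish at $x=\theta$, as do their first derivatives. The second derivative of the left side is $1/(x(1-x))$. That of the right side is

$$\frac{K\sigma G(x)}{x^2(1-x)^2}\ge\frac{K\sigma e^{2h(\theta)}}{x(1-x)},$$

where we used $x^{1-\theta}(1-x)^\theta\le e^{-h(\theta)}$. The function $K\sigma e^{2h(\theta)}=(1-\theta)h(\theta)e^{2h(\theta)}$ is log-concave in $\theta$. It exceeds $1.04$ at $0.19$ and equals $\log4$ at $0.5$, so it exceeds one throughout. This proves (19).

**Step 2: The gain from removing an item.** Take $B=\mathbb 1\{\beta_i=2\}$ and $q=q_S$. The Bayes action for $\ell_w$ is

$$y=\max\Big\{0,\log\frac q{w(1-q)}\Big\}.$$

With $F=e^{-y}$ and $b=\mathbb E[F|B=1]$, its risk is $\Phi_S=\theta b+w\,\mathbb E[(1-B)y]$.

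The action $\mathbb E_jy$ is a function of $Y_{S\setminus j}$, and it has the same expected loss as $y$ on the event $B=0$. Hence $\Delta_j\Phi_S\ge\mathbb E[B(\mathbb E_jF-e^{\mathbb E_j\log F})]$. By (19) and (2),

$$K\sum_{j\in S}\Delta_j\Phi_S\ge\theta\operatorname{Ent}(F|B=1)=\theta b\log\frac1b-w\,\mathbb E[(1-B)y].$$

The equality uses $qF=w(1-q)$ when $y>0$. Since $K\ge1$, we conclude that

$$K\Big(\Phi_S+\sum_{j\in S}\Delta_j\Phi_S\Big)\ge\theta b\Big(K+\log\frac1b\Big).\tag{20}$$

**Step 3: Bounding the entropy.** On the event $y>0$, we have $h(q)\le h(\frac1{1+w})$. For the other event, let

$$a=\mathbb P[y=0|B=1]\le b,\qquad\delta=\mathbb P[B=1|y=0].$$

The odds $\delta/(1-\delta)$ are at least $a\theta/(1-\theta)$. The derivative of $K(x)$ with respect to the log-odds is $(1-x)\log(1-x)/x$, which lies in $[-1,0]$. Therefore

$$\mathbb E[h(q)\mathbb 1\{y=0\}]\le\theta aK(\delta)\le\theta a\Big(K+\log\frac1a\Big)\le\theta b\Big(K+\log\frac1b\Big).$$

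The first step is Jensen's inequality, and the last uses $K\ge1$. If $a=0$, the left side is zero. With (20), we obtain (4) with $\kappa=K$ and $\xi=h(\frac1{1+w})$. ∎

## E Proofs of Theorem 5 and Remark 1

We use a standard random design argument (cf. [17]).

**Lemma 4.** Fix $k$ and $\zeta>0$, and let $z\in\mathcal T\subseteq\{0,\dots,k\}^N$. Observe the sums of $z$ over $n\ge(2\log|\mathcal T|+\zeta N)/\log N$ independent uniform subsets of $[N]$. With probability $1-o(1)$, uniformly in $z$ and $\mathcal T$, no other element of $\mathcal T$ has the same sums.

*Proof.* Suppose that $z'$ differs from $z$ in $m\ge1$ places. By the Littlewood–Offord inequality [18], one sum agrees with probability at most

$$2^{-m}\binom m{\lfloor m/2\rfloor}\le\min\{\tfrac12,m^{-1/2}\}.$$

There are $2^{o(N/\log N)}$ vectors with $m\le N/\log^2N$. The union bound therefore gives failure probability at most $2^{o(n)-n}+|\mathcal T|(\log N/\sqrt N)^n=o(1)$. ∎

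Say that a scheme has *rate* $R$ if it uses $2Rp/\log p$ tests. Rates and error fractions below are stated up to arbitrarily small additive constants.

Split the items into blocks of a fixed size $k\ge2$, giving label 1 to any leftover items. Let $Z\sim\operatorname{Binomial}(k,\theta)$. With high probability, the empirical law of the number of label-2 items per block is within $p^{-1/4}$ of the law of $Z$. Indeed, Hoeffding's inequality bounds the failure probability by $e^{-\Omega(\sqrt p)}$ for i.i.d. labels, and conditioning on $\mathcal B(\pi)$ costs a polynomial factor. The same holds on any fixed sub-population of linear size.

**Round 1.** Test unions of blocks. By Lemma 4, all block counts are recovered at rate $H(Z)/k$.

**Round 2.** Give label 1 to every item in each block whose count is one. On the remaining items, apply Lemma 4 to the set of labelings consistent with the counts. This has rate

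$$\frac1k\Big(\mathbb E\log\binom kZ-\mathbb P[Z=1]\log k\Big).$$

No item is wrongly given label 2, and the error fraction is $\alpha_k=\mathbb P[Z=1]/k=\theta(1-\theta)^{k-1}$. Since $H(Z)+\mathbb E\log\binom kZ=kh(\theta)$, the total rate is $h(\theta)-\alpha_k\log k$.

By splitting the population, we achieve every convex combination of the (error, rate) pairs

$$(0,h(\theta)),\qquad(\alpha_k,\;h(\theta)-\alpha_k\log k),\qquad(\theta,0).$$

If $\log k>K(\theta)$, the middle point lies strictly below the segment joining the other two. This proves the first claim of Theorem 5.

For small $\alpha$, take the largest $k$ with $\alpha_k\ge\alpha$. Then $k=\Theta(\log(1/\alpha))$, and the first two points give rate $h(\theta)-\alpha\log k$. This proves the second claim. ∎

For Remark 1, take $\theta=1/2$ and $k$ odd. Run Round 1 only, and give each item the majority label of its block. The error fraction is $\frac12-\Theta(k^{-1/2})$, and the rate is at most $\log(k+1)/k$. Time sharing needs rate $\Theta(k^{-1/2})$ for the same error, which is larger when $k$ is large. For such a fixed $k$, the strict inequality persists for $\theta$ near $1/2$ by continuity.
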